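# Reliable Randomized Voting Rules: A Threshold at Confidence One Half for Unit-Sum Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

With $m$ alternatives and unit-sum utilities, the best deterministic voting rule has distortion $\Theta(m^2)$ and the best randomized rule has distortion $\Theta(\sqrt m)$. The second bound concerns expected welfare, but stakeholders live with the alternative that is actually drawn. We ask what distortion a rule can guarantee for that alternative with probability $q$.

We determine the answer, up to absolute constant factors, for every $q$ outside a window of width $O(m^{-1/3})$ around $1/2$. For fixed $q>1/2$ it is $\Theta(m^2)$, so no rule asymptotically improves on plurality. For fixed $q<1/2$ it is $\Theta(m)$, and an easily explained rule attains it. If the decision is repeated $T\ge2$ times, the optimal distortion of the realized average welfare is $\Theta(\sqrt m+m/T)$ at every fixed confidence $q\in(0,1)$. Finally, for fixed $q\in(\frac1{t+1},\frac1t)$ with $t$ a positive integer, the best strategyproof rule has distortion $\Theta(m^{1+1/t})$, and a randomized positional scoring rule attains this.

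## 1 Introduction

A voting rule sees the agents' rankings but not the utilities behind them. *Distortion* [2] measures the resulting worst-case loss in social welfare. Under unit-sum utilities, plurality has distortion $\Theta(m^2)$, which is optimal for deterministic rules [3, 4]. Randomization lowers the optimum to $\Theta(\sqrt m)$ [5, 6].

Ebadian, Filos-Ratsikas, Latifian, and Shah [1] showed that much of this gain is available from rules simple enough to explain to stakeholders. They observe that lotteries are unwelcome for rare, high-stakes decisions, and they recommend them for frequent, low-stakes ones. Expected welfare cannot tell these two situations apart. For example, their randomized harmonic rule has nearly optimal distortion. Yet when all agents share a favorite and value nothing else, it selects a worthless alternative with probability tending to one. This leads to our question.

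> *How much of the gain from randomization can be guaranteed for the outcome that is actually drawn, and how frequent must decisions be for the rest to materialize?*

We say that a rule has distortion at most $D$ *at confidence $q$* if, on every instance, its outcome has at least a $1/D$ fraction of the optimal welfare with probability at least $q$. Earlier work gives information at two points. Confidence $1$ amounts to the deterministic problem. At the other end, expected distortion $O(\sqrt m)$ implies distortion $O(\sqrt m)$ at some confidence of order $1/\sqrt m$.

We show that between these points there is a threshold at $q=1/2$. At every fixed confidence above it, plurality is asymptotically optimal. At every fixed confidence below it, the following *coin-flip rule* is asymptotically optimal, and it improves on plurality by a factor of order $m$.

> *"A first place on a ballot earns an option 1 point, a second place 1/2, a third place 1/3, and so on. We then flip a coin. On heads, the option with the most points wins. On tails, we draw a user with chances proportional to the points they gave that option, and this user's favorite wins."*

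Table 1: Optimal distortion at confidence $q$, over all voting rules.

| Confidence $q$ | Optimal distortion |
|---|---|
| $0<q\le 1/m$ | $1$ |
| $1/m<q\le 1/4$ | $\Theta\big(qm\log(2+\frac{1}{q^2m})\big)$ |
| $q=1/2-\varepsilon$, where $m^{-1/3}\le\varepsilon\le1/4$ | $\Theta(m/\varepsilon)$ |
| $1/2-m^{-1/3}<q<1/2+m^{-1/2}$ | between $\Omega(m^{4/3})$ and $O(m^{3/2})$ |
| $q=1/2+\varepsilon$, where $m^{-1/2}\le\varepsilon\le1/2$ | $\Theta(\varepsilon m^2)$ |

### 1.1 Our Results

**A single decision.** We prove the bounds in Table 1. The lower bounds hold for all rules, however complex. In particular, the best guarantees for the mean, the median, and the minimum of the realized welfare are separated from one another by polynomial factors.

**Repeated decisions.** At any fixed confidence in $(0,1)$, the optimal distortion of the average welfare over $T\ge2$ decisions is $\Theta(\sqrt m+m/T)$, where the draws may be correlated. Thus a second decision removes the threshold, and $\Theta(\sqrt m)$ decisions are necessary and sufficient to realize the full gain from randomization. By contrast, a deterministic schedule of $T\le m/3$ alternatives has distortion $\Omega(m^2/T^2)$ [1, Theorem 16]. Our main tool is a tight bound on *capped* expected welfare, which contains the $O(\sqrt m)$ unit-sum bound of [6] as its extreme case.

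**Randomized positional scoring rules.** In expectation, strategyproofness costs only a factor of $\Theta(\sqrt{\log m})$ [5, 6, 7]. At every fixed confidence below $1/2$, it costs a polynomial factor. For fixed $q\in(\frac1{t+1},\frac1t)$, the best strategyproof rule has distortion $\Theta(m^{1+1/t})$. This is attained by one of the randomized multi-level approval rules of [1].

### 1.2 Additional Related Work

**Risk in randomized voting.** The closest work is in the metric model. There, Fain et al. [8] and Fain, Fan, and Munagala [9] bound higher moments of distortion, and the latter derive high-probability guarantees. Cai et al. [10] study metric distortion with bounded randomness. Under unit-sum utilities, Bhaskar, Kumar, and Pyne [11] obtain high-probability guarantees using cardinal queries. Quantiles have also been taken across agents [12] and used to model an individual's preferences over lotteries [13]. To our knowledge, the optimal quantiles of realized welfare have not been determined for ordinal rules under unit-sum utilities.

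**Techniques we build on.** The decomposition into dichotomous utilities and the use of absolute welfare bounds follow [1]. Harmonic scores and the lower-bound instance in Section 4 come from Boutilier et al. [5]. Profiles with scattered first choices and shared second choices appear in [1, 4]. Gkatzelis, Latifian, and Shah [14] combine a deterministic winner with a random agent's ranking for a different purpose.

Our committee lemma is a weighted variant of the stable lotteries of Cheng et al. [15], which [6] brought to distortion. We construct it by iterative reweighting, as in Clarkson [16]. Symmetrizing Gibbard's characterization [17] to prove lower bounds follows [7, 18].

## 2 The Setting

**Basic notation.** Let $[k]=\{1,\dots,k\}$ and $H_k=\sum_{j\le k}1/j$. We write $\mathbf 1[\cdot]$ for an indicator. Asymptotic statements are for sufficiently large $m$.

**Utilitarian voting.** There are $n$ agents and a set $A$ of $m$ alternatives. Agent $i$ has utilities $u_i:A\to\mathbb R_{\ge0}$ that sum to $1$. Inside an expectation, $i$ denotes a uniformly random agent. We normalize social welfare as $\mathsf{sw}(a)=\mathbb E[u_i(a)]$. Let $\mathsf{sw}(B)=\sum_{b\in B}\mathsf{sw}(b)$, so that $\mathsf{sw}(A)=1$. Let $a^*$ be an alternative of maximum welfare, and let $\mathsf{opt}=\mathsf{sw}(a^*)\le1$.

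**Ordinal preferences and voting rules.** Agent $i$ reports a strict ranking along which $u_i$ is nonincreasing. We write $r_i(a)$ for the rank of $a$ and $\mathsf{top}_i$ for her first choice, and we let $r_i(B)=\min_{b\in B}r_i(b)$. Note that $u_i(a)\le1/r_i(a)$.

A voting rule maps each profile of rankings to a distribution over $A$. An *instance* is a profile, with any number of agents, together with consistent utilities. The utilities are fixed before the outcome is drawn.

**Distortion.** On a given instance, an alternative is *$D$-good* if $\mathsf{sw}(a)\ge\mathsf{opt}/D$, and *$D$-bad* otherwise. We omit $D$ when it is clear.

**Definition 1 (Distortion at confidence $q$).** *For $q\in(0,1]$, let $\mathsf{dist}_q(f)$ be the infimum of all $D\ge1$ such that, on every instance with $m$ alternatives, the rule $f$ selects a $D$-good alternative with probability at least $q$. Let $D_m(q)=\inf_f\mathsf{dist}_q(f)$.*

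The function $D_m$ is nondecreasing. A plurality winner is ranked first by at least a $1/m$ fraction of the agents, each of whom values it at least $1/m$. Its welfare is therefore at least $1/m^2$, so $D_m(q)\le m^2$ for all $q$.

## 3 Distortion of a Single Decision

### 3.1 High-Level Analysis and Key Insights

**Depths.** An agent has *depth $j$* if she values each of her top $j$ alternatives at $1/j$ and the rest at $0$. Every consistent utility function is a mixture of these. Indeed, if its values are $v_1\ge\dots\ge v_m$ and $v_{m+1}=0$, then depth $j$ has weight $j(v_j-v_{j+1})$. We may therefore draw a uniformly random agent $i$ together with a random depth $J$ so that

$$\mathsf{sw}(a)=\mathbb E\big[\mathbf 1[r_i(a)\le J]/J\big]\qquad\text{for all }a\in A.\tag{1}$$

**Bad alternatives carry little welfare.** Let $\phi_i(j)$ be the fraction of bad alternatives among agent $i$'s top $j$.

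**Lemma 1.** *On every instance and for every $D$,*

$$\mathbb E\big[u_i(\mathsf{top}_i)\mathbf 1[\mathsf{top}_i\text{ bad}]\big]=\mathbb E\big[\mathbf 1[\mathsf{top}_i\text{ bad}]/J\big]\le\mathbb E[\phi_i(J)]\le m\cdot\mathsf{opt}/D.$$

*Proof.* The equality holds because $u_i(\mathsf{top}_i)=\mathbb E[1/J\mid i]$. A bad first choice contributes $1/J$ to $\phi_i(J)$, which gives the first inequality. By (1), $\mathbb E[\phi_i(J)]$ is the total welfare of the bad alternatives, which gives the second. ∎

**An alternative and its supporters' favorites rarely fail together.** If a highly ranked alternative has low welfare, its supporters must place their utility above it. Their favorites then receive that utility.

**Lemma 2.** *If $b$ is $D$-bad, then $\mathbb E\big[\mathbf 1[\mathsf{top}_i\text{ bad}]/r_i(b)\big]\le 2m\cdot\mathsf{opt}/D$.*

*Proof.* On the event $J<r_i(b)$ we have $1/r_i(b)\le1/J$. By Lemma 1, this event contributes at most $m\cdot\mathsf{opt}/D$. By (1), the event $J\ge r_i(b)$ has probability at most $m\cdot\mathsf{sw}(b)\le m\cdot\mathsf{opt}/D$, and the integrand is at most $1$. ∎

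### 3.2 Analyzing the Threshold

**Theorem 2.** *The optimal distortion $D_m(q)$ satisfies the bounds in Table 1. All implied constants are absolute.*

We prove the bounds that establish the threshold here and complete the proof in Appendix A. We begin with the coin-flip rule. Let $b$ maximize the harmonic score $\mathbb E[1/r_i(b)]$. Let $x$ be the first choice of an agent drawn with probability proportional to $1/r_i(b)$. The rule selects $b$ or $x$ with equal probability.

**Lemma 3.** *With probability at least $1-2m/D$, at least one of $b$ and $x$ is $D$-good. Hence, for $0<\varepsilon<1/2$, the coin-flip rule has distortion at most $m/\varepsilon$ at confidence $1/2-\varepsilon$.*

*Proof.* The harmonic score $h$ of $b$ satisfies $h\ge\mathbb E[1/r_i(a^*)]\ge\mathsf{opt}$. If $b$ is bad, Lemma 2 gives

$$\Pr[x\text{ bad}]=\frac1h\,\mathbb E\big[\mathbf 1[\mathsf{top}_i\text{ bad}]/r_i(b)\big]\le\frac{2m}{D}.$$

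So the rule selects a good alternative with probability at least $1/2-m/D$. ∎

The next bound shows that the factor $1/2$ lost to the coin is unavoidable.

**Lemma 4.** *For $m^{-1/2}\le\varepsilon\le1/2$, we have $D_m(1/2+\varepsilon)=\Omega(\varepsilon m^2)$.*

*Proof.* Let $\ell=\lceil1/\varepsilon\rceil$. Partition $A$ into a set $X$ of size $\ell\lfloor m/(3\ell)\rfloor$, alternatives $z_1,\dots,z_\ell$, and a remainder $Y$. For large $m$, we have $|X|,|Y|\ge m/4$. Split $X$ into equal parts $X_1,\dots,X_\ell$. For each $x\in X_g$, create one agent who ranks $x$ first, $z_g$ second, then all of $Y$, and then the rest.

Let $p$ be the lottery chosen by a rule with finite distortion at confidence $1/2+\varepsilon$. If every agent has depth $1$, only the members of $X$ have positive welfare. Hence $p(X)\ge1/2+\varepsilon$. Choose $g$ with $p(X_g)\le1/\ell\le\varepsilon$, so that $p(X\setminus X_g)\ge1/2$.

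Now give depth $2$ to the agents of $X_g$ and depth $|Y|+2$ to all others. Then $\mathsf{sw}(z_g)=1/(2\ell)$, while each member of $X\setminus X_g$ has welfare at most $1/(|X||Y|)\le16/m^2$. If $D<m^2/(32\ell)$, all of $X\setminus X_g$ is bad, and the rule succeeds with probability at most $1/2$. ∎

Taking $\varepsilon=1/4$ shows that every rule has $\mathbb E_{a\sim p}[\mathsf{opt}/\mathsf{sw}(a)]=\Omega(m^2)$ on some instance. So if distortion were defined as the expectation of the ratio, randomization would bring no asymptotic gain.

Plurality matches Lemma 4 when $\varepsilon$ is fixed. For smaller $\varepsilon$, we must also use the event that both alternatives in Lemma 3 are good.

**Lemma 5.** *For $0\le\varepsilon\le1/2$, we have $D_m(1/2+\varepsilon)\le16\varepsilon m^2+6m^{3/2}$.*

*Proof.* Plurality handles $\varepsilon>1/4$, so assume $\varepsilon\le1/4$. Let $D=16\varepsilon m^2+6m^{3/2}$, and suppose that on some profile no lottery gives the required guarantee.

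There are finitely many possible sets of good alternatives. By the minimax theorem, there is a finitely supported distribution over consistent utility profiles under which every alternative is good with probability less than $1/2+\varepsilon$. For any two alternatives $x,b$, possibly equal, it follows that

$$\Pr[\text{both good}]-\Pr[\text{both bad}]=\Pr[x\text{ good}]+\Pr[b\text{ good}]-1\le2\varepsilon.\tag{2}$$

Draw utility profiles $u$ and $u'$ independently from this distribution, and let $a$ and $b$ be their optimal alternatives under a fixed tie-breaking order. Independently draw a uniform agent $i$, and put $x=\mathsf{top}_i$. Goodness always refers to $u$. Let $\mu=\mathbb E[u_i(a)]=\mathbb E[u_i'(b)]$ be the expected optimal welfare. Multiplying (2) by $u_i'(b)$ and averaging over $u'$ and $i$ gives

$$\mathbb E\big[u_i'(b)\mathbf 1[x,b\text{ good}]\big]-\mathbb E\big[u_i'(b)\mathbf 1[x,b\text{ bad}]\big]\le2\varepsilon\mu.\tag{3}$$

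*Both bad.* We have $u_i'(b)\le1/r_i(b)$. Applying Lemma 2 for each fixed $u$ and $u'$ bounds the second term of (3) by $2m\mu/D$.

*Both good.* Let $Q=u_i'(b)\,u_i(a)\,\mathbf 1[r_i(b)\le r_i(a)]$. By the symmetry between $u$ and $u'$, their independence, and Jensen's inequality,

$$\mathbb E[Q]\ge\tfrac12\,\mathbb E[u_i'(b)u_i(a)]=\tfrac12\,\mathbb E_i\big[(\mathbb E_u[u_i(a)])^2\big]\ge\tfrac12\mu^2.$$

Moreover, $Q$ is at most each of $u_i'(b)$, $u_i(x)$, and $u_i(b)$. So the first term of (3) is at least

$$\mathbb E[Q]-\mathbb E\big[u_i(x)\mathbf 1[x\text{ bad}]\big]-\mathbb E\big[u_i(b)\mathbf 1[b\text{ bad}]\big]\ge\frac{\mu^2}{2}-\frac{m\mu}{D}-\frac{\mu}{D},$$

by Lemma 1 and the definition of a bad alternative.

*Combining the bounds.* Substituting into (3) yields $\mu\le4\varepsilon+8m/D$. On the other hand, the plurality winner is bad with probability greater than $1/4$, and whenever it is bad, $\mathsf{opt}>D/m^2$. Hence $\mu>D/(4m^2)$. Together these give $D<16\varepsilon m^2+32m^3/D$. This contradicts the choice of $D$, since $32m^3/D<6m^{3/2}$. ∎

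## 4 Repeated Decisions

A *$T$-round rule* maps a profile to a random sequence $(a_1,\dots,a_T)\in A^T$. Repetitions and arbitrary correlations are allowed. Its distortion at confidence $q$ is as in Definition 1, with success meaning $\frac1T\sum_j\mathsf{sw}(a_j)\ge\mathsf{opt}/D$.

**Theorem 3.** *Fix $q\in(0,1)$. For every $T\ge2$, the optimal distortion of a $T$-round rule at confidence $q$ is $\Theta(\sqrt m+m/T)$. The implied constants depend only on $q$.*

The upper bound needs a lottery whose expected welfare does not come from very rare outcomes. We build it from committees that are stable in a weighted sense. Fix a weight function $w:[m]\to\mathbb R_{>0}$ and an integer $k\ge1$. For nonempty $B\subseteq A$, define

$$\Phi(B)=\mathbb E\big[w(r_i(B))\big],\qquad g(a,B)=\mathbb E\big[w(r_i(a))\,\mathbf 1[r_i(a)<r_i(B)]\big].$$

We say that $a$ *objects* to $B$ if $g(a,B)>\Phi(B)/k$.

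**Lemma 6.** *There is a list of $O(\log m)$ nonempty committees, each of size at most $4k$, such that every alternative objects to at most half of them. For $k\le m$ and $w(r)=1$ or $w(r)=1/r$, it can be found in expected polynomial time.*

*Proof.* Let $\nu$ be any distribution on $A$, and draw $a_0,\dots,a_{4k}$ independently from $\nu$. Let $B^+$ be the set of all the draws, and let $B_j=\{a_l:l\ne j\}$.

An agent contributes to $g(a_j,B_j)$ for at most one $j$, and her contribution is then $w(r_i(B^+))$. Thus $\sum_jg(a_j,B_j)\le\Phi(B^+)$. Also, $\Phi(B^+)\le\Phi(B_j)+g(a_j,B_j)$. So if $a_j$ objects to $B_j$, then $g(a_j,B_j)>\Phi(B^+)/(k+1)$. This can happen for at most $k$ indices $j$.

By symmetry, the expected $\nu$-mass of the objectors to $B_0$ is at most $k/(4k+1)<1/4$. By Markov's inequality, this mass is at most $1/3$ with probability at least $1/4$.

Now give every alternative mass $1$ and repeat the following step $S$ times. Sample committees as above, with $\nu$ proportional to the current masses, until the objectors hold at most a third of the total mass. Append that committee to the list and double the masses of its objectors.

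The final total mass is at most $m(4/3)^S$. An alternative that objects more than $S/2$ times has mass greater than $2^{S/2}$. Since $4/3<\sqrt2$, this is impossible for a suitable $S=O(\log m)$. ∎

**The rule $f_k$.** Apply Lemma 6 with $w(r)=1/r$, and draw a committee $B$ uniformly from the list. Then select one of the following, each with probability $1/3$:

1. a uniformly random member of $B$;
2. a uniformly random member of $A$;
3. the first choice of an agent drawn with probability proportional to $1/r_i(B)$.

**Theorem 4 (Capped welfare).** *For every integer $1\le k\le\sqrt m$ and every instance,*

$$\mathbb E_{a\sim f_k}\left[\min\left\{\frac{\mathsf{sw}(a)}{\kappa},1\right\}\right]\ge\frac1{24k},\qquad\text{where }\kappa=\frac{k^2}{8m}\,\mathsf{opt}.$$

*Proof.* With probability at least $1/2$, the optimum $a^*$ does not object to $B$. Fix such a $B$ and put $\beta=\Phi(B)$. It suffices to show that one of the three branches has $\mathbb E[\min\{\mathsf{sw}(a),\kappa\}]\ge\kappa/(4k)$.

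*The committee has high welfare.* If $\mathsf{sw}(B)\ge\kappa$, then $\sum_{b\in B}\min\{\mathsf{sw}(b),\kappa\}\ge\kappa$, and the first branch suffices.

Assume from now on that $\mathsf{sw}(B)<\kappa\le\mathsf{opt}/8$. An agent with $r_i(B)\le r_i(a^*)$ values some member of $B$ at least as much as $a^*$. Every other agent values $a^*$ at most $1/r_i(a^*)$. Hence

$$\mathsf{opt}\le\mathsf{sw}(B)+g(a^*,B)\le\mathsf{opt}/8+\beta/k.$$

It follows that $\mathsf{opt}\le2\beta/k$. Using (1) for the second inequality below, we obtain

$$\kappa\le\frac{\beta k}{4m},\qquad\Pr\big[r_i(B)\le J\le m/k\big]\le\frac mk\,\mathsf{sw}(B)\le\frac\beta4.\tag{4}$$

*Large depths are common.* Suppose that $d=\Pr[J>m/k]\ge\beta/4$. Let $v(a)$ be the contribution of the event $J>m/k$ to (1). Then $\sum_av(a)=d$, and both $v(a)$ and $\kappa$ are at most $dk/m$. Therefore

$$\min\{\mathsf{sw}(a),\kappa\}\ge\min\{v(a),\kappa\}\ge\frac{v(a)\,\kappa}{dk/m}.$$

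Averaging over $A$ shows that the second branch achieves at least $\kappa/k$.

*Large depths are rare.* Suppose that $d<\beta/4$, and define

$$y(a)=\mathbb E\big[\mathbf 1[\mathsf{top}_i=a,\ J<r_i(B)]/r_i(B)\big].$$

Since $\beta=\mathbb E[1/r_i(B)]$ and $1/r_i(B)\le1$, inequality (4) gives $\sum_ay(a)\ge\beta-\beta/4-d\ge\beta/2$. By (1), $y(a)\le\mathsf{sw}(a)$. The third branch selects $a$ with probability at least $y(a)/\beta$.

The alternatives with $y(a)<\beta/(4m)$ contribute at most $\beta/4$ to $\sum_ay(a)$. So with probability at least $1/4$, the third branch selects an alternative of welfare at least $\beta/(4m)\ge\kappa/k$. It thus achieves at least $\kappa/(4k)$. ∎

*Proof of Theorem 3.* **Upper bound.** Let $\delta=1-q$ and $T_0=192\ln(1/\delta)$.

If $2\le T<T_0$, use the alternatives $b$ and $x$ of Lemma 3 in the first two rounds. The distortion at confidence $q$ is at most $2mT/\delta$. This is $O(m/T)$ because $T$ is bounded in terms of $q$.

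If $T\ge T_0$, draw independently from $f_k$ with $k=\lfloor\min\{\sqrt m,T/T_0\}\rfloor$. The variables $V_j=\min\{\mathsf{sw}(a_j)/\kappa,1\}$ are independent, lie in $[0,1]$, and have mean at least $1/(24k)$. By the Chernoff bound,

$$\Pr\Big[\sum_jV_j<\frac T{48k}\Big]\le e^{-T/(192k)}\le\delta.$$

Outside this event, the average of $\mathsf{sw}(a_j)/\mathsf{opt}$ is at least $k/(384m)$. The distortion is therefore $O(\sqrt m+m\ln(1/\delta)/T)$.

**Lower bound.** Take $k\le m$ agents with distinct first choices. One of these choices, $z$, appears at most $T/k$ times in expectation. Give its agent depth $1$ and all other agents depth $m$. Then $\mathsf{opt}\ge1/k$, and every alternative other than $z$ has welfare at most $1/m$.

Let $N$ count the appearances of $z$. By Markov's inequality, $\Pr[N\ge2T/(qk)]\le q/2$. So a guarantee $D$ at confidence $q$ must hold for some sequence with $N<2T/(qk)$. For that sequence,

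$$1/D\le N/T+k/m.$$

Taking $k=\lceil\sqrt m\rceil$ gives $D=\Omega(\sqrt m)$. When $T\le\sqrt m$, taking $k=\lceil2T/q\rceil$ forces $N=0$ and gives $D=\Omega(m/T)$. ∎

With $T=1$, the same instance shows that no rule can replace $1/(24k)$ in Theorem 4 by more than $9/k$. Note also that the Chernoff argument does not need the same election in every round. For any fixed sequence of $T\ge T_0$ instances with $m$ alternatives each, it bounds the average of the per-round ratios $\mathsf{sw}(a_j)/\mathsf{opt}$.

## 5 Randomized Positional Scoring Rules

A randomized positional scoring rule draws a uniform agent and selects her $r$-th choice with a fixed probability that is nonincreasing in $r$. These rules are *strategyproof*: whatever her utilities, no agent can raise her expected utility by misreporting [19].

We use the following multi-level approval rule, from the family studied in [1]. Let $k_j=\lceil m^{j/t}\rceil$ for $j=0,\dots,t-1$. The *$t$-level rule* draws an agent and an index $j$ uniformly at random, and selects a uniformly random alternative among her top $k_j$.

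**Theorem 5.** *Fix an integer $t\ge1$ and $q\in(\frac1{t+1},\frac1t)$. The $t$-level rule has $\mathsf{dist}_q\le m^{1+1/t}/(1-qt)$. Every strategyproof rule has $\mathsf{dist}_q=\Omega(m^{1+1/t})$, where the constant depends only on $q$.*

*Proof.* **Upper bound.** Given $J$, let $j$ be the largest index with $k_j\le J$. Then $J\le m^{(j+1)/t}\le m^{1/t}k_j$, so $\phi_i(k_j)\le m^{1/t}\phi_i(J)$. By Lemma 1, the success probability is

$$\frac1t\,\mathbb E\Big[\sum_{j=0}^{t-1}\big(1-\phi_i(k_j)\big)\Big]\ge\frac1t\Big(1-m^{1/t}\,\mathbb E[\phi_i(J)]\Big)\ge\frac1t\Big(1-\frac{m^{1+1/t}}D\Big).$$

The right-hand side equals $q$ when $D=m^{1+1/t}/(1-qt)$.

**Lower bound.** Put $\ell=\lceil4/(q-\frac1{t+1})\rceil$, $M=\lfloor m/2\rfloor$, and $\lambda=\lfloor(m/\ell)^{1/t}\rfloor$. Fix $n=\ell M$, and suppose that a strategyproof rule guarantees some $D<M\lambda/\ell$ at confidence $q$.

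*Symmetrization.* Gibbard [17] proved that, for fixed $n$ and $m$, every strategyproof rule is a fixed probability mixture of rules of two kinds. A *unilateral* rule depends on the ranking of one fixed agent. A *duple* rule always selects from one fixed pair of alternatives.

Take an instance whose good alternatives all lie in a set $G$, and relabel its agents and alternatives uniformly at random. A duple component then succeeds with probability at most $2|G|/m$. A unilateral component consults a uniform agent and sees a uniform ranking that is independent of her identity. The position it selects is therefore also independent of her identity.

Since the guarantee holds under every relabeling, there are numbers $s_r\ge0$ with $\sum_rs_r\le1$, not depending on the instance, such that

$$q\le\mathbb E\Big[\sum_{a\in G}s_{r_i(a)}\Big]+\frac{2|G|}m.\tag{5}$$

*The instance.* Consider the $t+1$ disjoint intervals of ranks $(0,1],(1,\lambda],\dots,(\lambda^{t-1},\lambda^t]$. One of them, say $(c,d]$, has total $s$-mass at most $1/(t+1)$. It satisfies $c/d\le1/\lambda$ and $d\le m/\ell$.

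Choose disjoint sets $G$ and $X$ of sizes $d-c$ and $M$. Let $M$ agents rank a fixed member of $G$ first and have depth $1$. The other $(\ell-1)M$ agents have depth $d$ and place $G$ in positions $(c,d]$. They fill their top $c$ positions with the first $c$ entries of a cyclic shift of $X$, using each shift equally often.

Then $\mathsf{opt}\ge1/\ell$, while every alternative outside $G$ has welfare at most $c/(Md)\le1/(M\lambda)$ and is bad. Now (5) gives $q\le\frac1{t+1}+\frac1\ell+\frac2\ell<q$, a contradiction. Hence the distortion is at least $M\lambda/\ell=\Omega(m^{1+1/t})$. ∎

## 6 Limitations and Future Work

**The critical window.** We have not determined $D_m(q)$ inside the window around $1/2$. In particular, the optimal distortion of the median outcome is known only to lie between $\Omega(m^{4/3})$ and $O(m^{3/2})$. Theorem 5 likewise leaves open the points $q=1/t$ for $t\ge2$.

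**Explainability.** Plurality, the coin-flip rule, and the $t$-level rule have short procedural explanations. The rule $f_k$ runs in expected polynomial time, but its committees are harder to explain. Lemma 5 proves only that a suitable lottery exists. We do not know whether simple rules can match these last two guarantees.

# Appendix

## A Remaining Parts of Theorem 2

Throughout, let $\Lambda=1/(q^2m)$.

### A.1 Upper Bound

**Lemma 7.** *For $1/m<q\le1/4$, we have $D_m(q)=O(qm\log(2+\Lambda))$.*

*Proof.* For $1/48\le q\le1/4$, Lemma 3 gives $D_m(q)\le4m=O(qm)$.

For $q<1/48$, take $k=\lfloor\min\{1/(48q),\sqrt m\}\rfloor$. A variable in $[0,1]$ with mean at least $1/(24k)$ is at least $1/(48k)$ with probability at least $1/(48k)\ge q$. So Theorem 4 gives

$$\mathsf{dist}_q(f_k)\le384m/k=O(qm+\sqrt m).$$

Since $\sqrt m=qm\sqrt\Lambda$, this proves the lemma when $\Lambda<48$.

Now let $\Lambda\ge48$. Put $R=\lceil\Lambda\rceil\le m$, $k=\lceil qm\rceil\le2qm$, and $D=32qmH_R$. Use each of the following with probability $1/3$:

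1. Select a uniform agent's $r$-th choice with probability $1/(rH_m)$, for $r\le m$.
2. Select a uniform agent's $r$-th choice with probability $1/(rH_R)$, for $r\le R$.
3. Draw $B$ uniformly from the list of Lemma 6 with $w\equiv1$, and select a uniform member of $B$.

*Case 1: $\mathsf{opt}\le D/(2m)$.* The bad alternatives have total welfare at most $1/2$. The first branch selects each $a$ with probability at least $\mathsf{sw}(a)/H_m$. So for large $m$, the success probability is at least $1/(6H_m)\ge m^{-1/2}\ge q$.

In the remaining cases, $\mathsf{opt}>D/(2m)=16qH_R$.

*Case 2: agents with $r_i(a^*)\le R$ supply at least half of $\mathsf{opt}$.* The second branch selects $a^*$ with probability at least $\mathsf{opt}/(2H_R)\ge8q$, which suffices.

*Case 3: agents with $r_i(a^*)>R$ supply at least half of $\mathsf{opt}$.* Each of them values $a^*$ at most $1/R$. With probability at least $1/2$, at most a $1/k$ fraction of all agents prefer $a^*$ to every member of $B$. In that event,

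$$\mathsf{sw}(B)\ge\frac{\mathsf{opt}}2-\frac1{kR}\ge\frac{\mathsf{opt}}2-q\ge\frac{\mathsf{opt}}4.$$

Since $|B|\le8qm$, some member of $B$ is then $D$-good. The success probability is at least $\frac13\cdot\frac12\cdot\frac1{8qm}=q\Lambda/48\ge q$. ∎

### A.2 Lower Bounds

**Lemma 8.** *For $1/m<q\le1$, we have $D_m(q)=\Omega(qm\log(2+\Lambda))$.*

*Proof.* Let $k=\lfloor1/q\rfloor+1$, so that $2\le k\le\min\{m,2/q\}$. Let $R=\max\{1,\lfloor k^2/m\rfloor\}\le k$. Fix a set $K$ of $k$ alternatives. For each of its $k!$ orderings, create an agent who ranks $K$ on top in that order.

Any rule selects some $z\in K$ with probability at most $1/k<q$. Give agent $i$ depth $r_i(z)$ if $r_i(z)\le R$, and depth $m$ otherwise. Then $\mathsf{sw}(z)\ge H_R/k$.

Among the agents with $r_i(z)=r$, a fraction $(r-1)/(k-1)$ rank any given other member of $K$ above $z$. So every $a\ne z$ satisfies

$$\mathsf{sw}(a)\le\frac1m+\sum_{r=1}^R\frac{r-1}{k(k-1)r}\le\frac1m+\frac{2(R-1)}{k^2}\le\frac3m.$$

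If $D<mH_R/(3k)$, only $z$ can be good, and the rule fails. Hence $D_m(q)\ge qmH_R/6$. Finally, $H_R=\Omega(\log(2+\Lambda))$ because $k^2/m\ge\Lambda$. ∎

**Lemma 9.** *For every integer $1\le\ell\le m^{1/3}/4$ and every $q>\frac12-\frac1{16\ell}$, we have $D_m(q)\ge m\ell/256$.*

*Proof.* Let $R=16\ell$, and let $M$ be the largest multiple of $16\ell^3$ that is at most $m/4$. Then $M\ge m/8$.

*The profile.* Choose disjoint sets $X,Y,W$ of size $M$ and further alternatives $z_1,\dots,z_R$. Arrange $X$ in a grid with $R$ rows and $\ell$ columns, with equally many alternatives in each cell. Partition $Y$ into blocks of size $\ell^2$.

For each $x\in X$ and each block $C$, create one agent. If $x$ lies in row $g$, she ranks $x$ first, $z_g$ second, then $C$, then $W$, and then the rest.

*The utilities.* Fix $D<M\ell/32$, and put $\eta=1/(M\ell^2)$. Whenever $\mathsf{opt}\ge1/(2R)$, every alternative of welfare at most $\eta$ is bad. Draw a uniform row $g$ and an independent uniform column. Then choose one of three scenarios.

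**(a)** With probability $1/4+2/R$, all agents have depth $1$. Only members of $X$ can be good.

**(b)** With probability $1/2-2/R$, the agents whose first choice is in row $g$ have depth $2$, and the others have depth $\ell^2+2$. Then $\mathsf{opt}\ge\mathsf{sw}(z_g)=1/(2R)$, and the members of $X$ outside row $g$ have welfare at most $\eta$. So only row $g$, the set $Y$, and the alternatives $z_1,\dots,z_R$ can be good.

**(c)** With probability $1/4$, the agents of row $g$ have depth $2$, the other agents of the chosen column have depth $M+\ell^2+2$, and all remaining agents have depth $1$. Again $\mathsf{opt}\ge1/(2R)$. The following alternatives are bad:

- each member of the column outside row $g$, whose welfare is at most $1/M^2\le\eta$;
- each $z_h$ with $h\ne g$, whose welfare is at most $1/(R\ell M)\le\eta$;
- each member of $Y$, whose welfare is at most $\frac1\ell\cdot\frac{\ell^2}M\cdot\frac1M\le\eta$, because $\ell^3\le M$.

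*Every alternative is good too rarely.* A member of $X$ is good with probability at most

$$\Big(\frac14+\frac2R\Big)+\frac1{2R}+\frac14\Big(1-\frac1\ell+\frac1{R\ell}\Big)\le\frac12+\frac3R-\frac1{4\ell}=\frac12-\frac1R.$$

Each $z_h$ and each member of $Y$ is good with probability at most $\frac12-\frac2R+\frac1{4R}\le\frac12-\frac1R$. Every other alternative is good with probability at most $\frac14\le\frac12-\frac1R$.

By averaging, every lottery succeeds with probability at most $\frac12-\frac1R<q$ on one of these instances. Hence $D_m(q)\ge M\ell/32\ge m\ell/256$. ∎

### A.3 Completing the Proof

*Proof of Theorem 2.* For $q\le1/m$, the uniform lottery selects an optimal alternative with probability at least $q$. This gives the first row of Table 1. Lemmas 7 and 8 give the second row.

In the third row, the upper bound is Lemma 3. The lower bound follows from Lemma 9 with $\ell=\lfloor1/(32\varepsilon)\rfloor$ when $m^{-1/3}\le\varepsilon\le1/32$, and from Lemma 8 when $1/32<\varepsilon\le1/4$.

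Lemmas 4 and 5 give the fifth row. The fourth row follows from the third and fifth because $D_m$ is nondecreasing. ∎
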